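# Limits of Compact Relaxations of the Symmetric Quadratic Semi-Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Saito's symmetric formulation of the quadratic semi-assignment problem has about half the variables of the standard linearization, but a weaker LP bound. We study how much of that bound can be recovered by valid inequalities in the symmetric variables. We assume nonnegative data and a metric on $n$ labels. Each inequality involves two rows and may depend on the metric, but not on the other data.

In the worst case over metrics, a constant fraction of the standard bound can be recovered if and only if $2^{\Omega(n)}$ inequalities per pair of rows are allowed. For any polynomial budget of at least $n^5$, the best factor is $\Theta(\log n)$, and it is $\Theta(\log n/\log\log n)$ for problems with two rows. Curtain facets attain the upper bounds. The lower bounds hold on instances that the standard LP solves exactly. With subexponentially many such inequalities, branch-and-bound can also need a number of leaves exponential in the number of rows, under arbitrary disjunctions on the assignment variables.

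**Keywords:** quadratic semi-assignment, curtain facets, integrality gap, branch-and-bound

## 1 Introduction

Let $M$ be a set of $m$ *rows* and $N$ a set of $n\ge3$ *labels*. The quadratic semi-assignment problem (QSAP) asks for a map $\sigma:M\to N$ that minimizes

$$
\sum_{i\in M}a_{i\sigma(i)}+\sum_{i<j}f_{ij}\,d_{\sigma(i)\sigma(j)} .
$$

Throughout, $a,f\ge0$ and $d$ is a metric on $N$. The standard linearization [1, 5] has assignment variables $x_{ik}$ and a variable for each product $x_{ik}x_{jl}$.

Saito [21] used the symmetry of $d$ to merge $x_{ik}x_{jl}$ and $x_{il}x_{jk}$ into one variable, and studied the resulting polytope $\mathrm{SQSAP}_{m,n}$. He proved that the curtain inequalities, which go back to Jünger and Kaibel [14], define facets. In his experiments the smaller LP was faster on large instances and retained at least 60% of the standard bound. He proposed it for use in branch-and-bound.

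All the curtain inequalities together restore the standard bound, and they can be separated by a minimum cut computation. We ask whether a short explicit list can do nearly as well. The list may be designed for the given metric, with unlimited computation, and must then serve all $a$ and $f$. It may contain any valid inequalities on two rows.

Let $\Gamma(n,K)$ be the factor lost against the standard bound by the best list of $K$ inequalities per pair of rows, for the worst metric. Let $\Gamma_2(n,K)$ be the same quantity for $m=2$. Put

$$
\lambda(n,K):=\max\left\{\frac{\ln n}{\ln(1+\ln K/\ln n)},\ \ln\ln\Big(3+\frac n{\ln K}\Big)\right\}.
$$

For large $n$ and $K\ge n^5$ we prove, with absolute constants $c,C>0$, that

$$
c\,\lambda(n,K)\ \le\ \Gamma(n,K)\ \le\ C\ln\Big(2+\frac n{\ln K}\Big).
$$

With companion bounds for $\Gamma_2$, this settles the question at both ends of the range.

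- If $n^5\le K\le n^{O(1)}$, then $\Gamma=\Theta(\log n)$ and $\Gamma_2=\Theta(\log n/\log\log n)$.
- Each of $\Gamma$ and $\Gamma_2$ stays bounded if and only if $\ln K=\Omega(n)$.

For two rows, the standard LP is exact and has $n^2$ inequalities. After symmetrization, even a constant-factor approximation can require $2^{\Omega(n)}$ inequalities. We also show that branching on $x$ does not remove the gap cheaply. For intermediate $K$ our bounds do not match.

Lower bounds on the number of inequalities in a prescribed variable space are known for other problems. See Kaibel and Weltge [15], Faenza and Sanità [9], and Conforti, Di Summa, and Faenza [6]. Karloff et al. [16] proved a logarithmic integrality gap for the standard LP itself. That gap plays no part here, since the standard LP is exact on our instances. Gartland et al. [12] bound the distortion of transportation costs in $L_1$, which is a different way of approximating them by cuts. We know of no published lower bound for symmetric relaxations designed for a given metric.

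Section 2 defines the relaxations. Section 3 gives a criterion for a large gap, and Section 4 constructs two metrics that meet it. Section 5 proves the upper bounds, and Section 6 treats branch-and-bound.

## 2 Relaxations of the SQSAP-polytope

For a vector $\mu$ and a matrix $Z$, write $\mu(S)=\sum_{k\in S}\mu_k$ and $Z(S,T)=\sum_{k\in S,\,l\in T}Z_{kl}$. Put $\bar S=N\setminus S$ and $\langle d,Z\rangle=\sum_{k,l}d_{kl}Z_{kl}$.

A *coupling* of probability vectors $\mu,\nu$ is a nonnegative matrix $Y$ with row sums $\mu$ and column sums $\nu$. Let $W(\mu,\nu)$ be the least value of $\langle d,Y\rangle$ over all couplings. The standard bound is

$$
\mathrm{LP}=\min\Big\{\sum_i a_i^\top x_i+\sum_{i<j}f_{ij}W(x_i,x_j)\ \Big|\ x_i\text{ is a probability vector for each }i\Big\}.
$$

It equals the optimum when the support of $f$ is a forest, because couplings along a forest can be glued into a distribution on assignments.

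Fix rows $i<j$. Saito's variables are $y_{ikjk}=x_{ik}x_{jk}$ and $z_{ikjl}=x_{ik}x_{jl}+x_{il}x_{jk}$. We put $\mu=x_i$, $\nu=x_j$, $Z_{kk}=y_{ikjk}$, and $Z_{kl}=Z_{lk}=z_{ikjl}/2$. The quadratic cost of the pair is then $f_{ij}\langle d,Z\rangle$, and the basic constraints are

$$
Z=Z^\top\ge0,\qquad Z(k,N)=\tfrac12(\mu_k+\nu_k)\quad(k\in N). \tag{1}
$$

The two *curtain inequalities* of $S\subseteq N$ are

$$
Z(S,S)\le\mu(S),\qquad Z(S,S)\le\nu(S). \tag{2}
$$

Under (1) they are equivalent to

$$
|\mu(S)-\nu(S)|\le 2Z(S,\bar S). \tag{3}
$$

In particular, $S$ and $\bar S$ impose the same condition.

For a family $\mathcal F$ of subsets of $N$, let $P(\mathcal F)$ consist of the triples $(\mu,\nu,Z)$ such that $\mu,\nu$ are probability vectors, (1) holds, and (2) holds for all $S\in\mathcal F$. It is described by at most $2|\mathcal F|+2n^2$ inequalities. The LP of [21] uses the family of singletons.

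The following is a direct consequence of Gale's flow theorem [11].

**Proposition 1.** *The polytope $P(2^N)$ consists of the triples $(\mu,\nu,(Y+Y^\top)/2)$ with $Y$ a coupling of $\mu$ and $\nu$. Hence $P(2^N)=\mathrm{SQSAP}_{2,n}$.*

*Proof.* Such triples satisfy (1) and (2). Conversely, suppose that (3) holds for all $S$. By the flow theorem, there is an antisymmetric $F$ with $|F_{kl}|\le Z_{kl}$ and row sums $(\mu-\nu)/2$. Then $Y=Z+F$ is the required coupling. □

**Lemma 2.** *Let $R\supseteq\mathrm{SQSAP}_{2,n}$ be a polyhedron in the variables $(\mu,\nu,Z)$, given by equations and at most $K$ inequalities. Then $R\supseteq P(\mathcal F)$ for some $\mathcal F$ with $|\mathcal F|\le n^2K$.*

*Proof.* The equations of $P(2^N)$ define its affine hull [21, Theorem 11], so they imply the equations of $R$. This hull has dimension at most $n^2$. By LP duality and Carathéodory's theorem, each inequality of $R$ follows from these equations and at most $n^2$ inequalities of $P(2^N)$. Collect the sets $S$ that occur. □

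**Definition 3.** A *pairwise relaxation of size $K$* requires the triple of each pair $i<j$ to lie in a polyhedron $R_{ij}$ as in Lemma 2. Its *loss* for $d$ is the least $\gamma$ such that its optimal value is at least $\mathrm{LP}/\gamma$ for all $a,f\ge0$. The loss is infinite if there is no such $\gamma$.

We define $\Gamma(n,K)$ as the supremum, over $m$ and over metrics on $n$ labels, of the infimum of the losses of pairwise relaxations of size $K$. Fixing $m=2$ defines $\Gamma_2(n,K)$. Thus $1\le\Gamma_2\le\Gamma$.

Lower bounds on $\Gamma_2$ also apply to any relaxation of $\mathrm{SQSAP}_{m,n}$ in the symmetric variables with $K$ inequalities in total, even if these involve many rows. Indeed, fixing rows $3,\dots,m$ at one label embeds $\mathrm{SQSAP}_{2,n}$ affinely in $\mathrm{SQSAP}_{m,n}$. The preimage of the relaxation has size at most $K$.

## 3 Decoys and fractional solutions

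Inequality (3) says that $Z$ has enough capacity across $S$ to carry $\mu$ to $\nu$. We shall pass this test for all $S\in\mathcal F$ using capacity that stays inside two distant regions.

**Definition 4.** Let $Z^+,Z^-$ be symmetric probability distributions on $N\times N$. Denote their marginals by $\alpha^\pm$ and the supports of these marginals by $A^\pm$. The pair is a *$(\Delta,s,\theta)$-decoy* for $\mathcal F$ if $d(A^+,A^-)\ge\Delta$, $\langle d,Z^\pm\rangle\le s$, and

$$
Z^+(S,\bar S)+Z^-(S,\bar S)\ \ge\ \theta\,|\alpha^+(S)-\alpha^-(S)|\qquad(S\in\mathcal F). \tag{4}
$$

A metric is *$(\Delta,F)$-hard* if, for every integer $1\le s\le\Delta$, every family of at most $F$ sets has a $(\Delta,s,\,1-e^{-s/800}-1/\Delta)$-decoy.

Condition (4) is unchanged when $S$ is replaced by $\bar S$. Hardness is preserved when the metric is extended to more labels.

**Lemma 5.** *Let $K\ge n$, and let $d$ be $(\Delta,K^4)$-hard with $\Delta_0\le\Delta\le n$, where $\Delta_0$ is a sufficiently large absolute constant. Every pairwise relaxation of size $K$ has the following instances, each with $\mathrm{LP}$ and optimum equal to $\Delta$:*

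*(a) an instance supported on two rows, with relaxation value at most $800\ln\Delta+3$;*

*(b) if $m\ge2\lceil\log_3\Delta\rceil+1$, an instance supported on a path, with relaxation value at most $1601$.*

*Proof.* We use rows $1,\dots,m'$, where $m'=2$ in (a) and $m'=2\lceil\log_3\Delta\rceil+1\le n$ in (b). Let $\mathcal F$ be the union of the families given by Lemma 2 for the pairs $(i,i+1)$, $i<m'$. Then $|\mathcal F|\le K^4$. Take a $(\Delta,s,\theta)$-decoy for $\mathcal F$, with $s$ and $\theta$ specified below.

Set $f_{i,i+1}=1$ for $i<m'$. Set $a_{1k}=\Delta$ for $k\notin A^+$ and $a_{m'k}=\Delta$ for $k\notin A^-$. All other data are zero. Every assignment pays a linear cost $\Delta$ or travels from $A^+$ to $A^-$. A constant assignment in $A^+$ costs exactly $\Delta$. Hence the optimum and $\mathrm{LP}$ equal $\Delta$.

For $0\le p_1\le\dots\le p_{m'}\le1$, let $x_i=(1-p_i)\alpha^++p_i\alpha^-$. For the pair $(i,i+1)$ put $\bar p=(p_i+p_{i+1})/2$, $w=(p_{i+1}-p_i)/(2\theta)$, and

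$$
Z=w(Z^++Z^-)+\operatorname{diag}\big((1-\bar p-w)\alpha^++(\bar p-w)\alpha^-\big).
$$

If $w\le\min(\bar p,1-\bar p)$, then (1) holds, and (4) gives (3) for all $S\in\mathcal F$. Choose the remaining $x_i$ arbitrarily, and use symmetrized product couplings for all other pairs. This gives a feasible point of cost at most

$$
\Delta p_1+\Delta(1-p_{m'})+(p_{m'}-p_1)\,s/\theta .
$$

For (a), take $s=\lceil800\ln\Delta\rceil$, $\theta=1-2/\Delta$, $p_1=1/\Delta$, and $p_2=1-1/\Delta$. Then $w=\bar p=1/2$, and the cost is at most $s+2$.

For (b), take $s=800$ and $\theta=1/2$. With $j=\lceil\log_3\Delta\rceil$, use the sequence

$$
\tfrac12 3^{-j},\ \dots,\ \tfrac1{18},\ \tfrac16,\ \tfrac12,\ \tfrac56,\ \tfrac{17}{18},\ \dots,\ 1-\tfrac12 3^{-j}.
$$

Every step has $w=\min(\bar p,1-\bar p)$, and the cost is at most $1+1600$. □

## 4 Two hard metrics

### 4.1 A subset of $\ell_\infty$

Let $h$ be a perfect square. The Margulis–Gabber–Galil graph is an 8-regular multigraph on a set $V$ of $h$ vertices. The nontrivial eigenvalues of its random walk have absolute value at most $5\sqrt2/8<e^{-1/10}$ [13, Section 8].

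Let $Q$ be the joint distribution of the two ends of an $s$-step walk with uniform start. For $X\subseteq V$ of density $\beta$, the eigenvalue bound gives

$$
Q(X,X)\le\beta^2+e^{-s/10}\beta(1-\beta). \tag{5}
$$

Fix an integer $r\ge2$. For $v\in V$ and $\omega\in\{-1,1\}^V$, define $T(v,\omega)\in\mathbb R^V$ by

$$
T(v,\omega)_u:=\omega_u\max\{r-\operatorname{dist}(u,v),\,0\},
$$

where $\operatorname{dist}$ is the graph distance. The labels are the distinct vectors $T(v,\omega)$, with the $\ell_\infty$ metric. A label determines $v$ and depends on at most $9^r$ signs. So there are at most $h\,2^{9^r}$ labels. The diameter is at most $2r$.

**Proposition 6.** *This metric is $(r,F)$-hard whenever $2F<\exp\big(h/(2r^2\,81^r)\big)$.*

*Proof.* Given $\omega$, let $Z^\pm$ be the distribution of $\big(T(v,\pm\omega),T(v',\pm\omega)\big)$, where $(v,v')$ has distribution $Q$. Since

$$
\|T(v,\omega)-T(v',\omega)\|_\infty\le\operatorname{dist}(v,v'),
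$$

we have $\langle d,Z^\pm\rangle\le s$. The vectors $T(v,\omega)$ and $T(v',-\omega)$ differ by at least $r$ in coordinate $v$. Thus $d(A^+,A^-)\ge r$.

Choose $\omega$ uniformly at random, and fix $S$. The difference $\alpha^+(S)-\alpha^-(S)$ has mean zero, and changing one sign changes it by at most $2\cdot9^r/h$. By McDiarmid's inequality, its absolute value exceeds $1/r$ with probability at most $2\exp(-h/(2r^281^r))$. Hence some $\omega$ satisfies

$$
|\alpha^+(S)-\alpha^-(S)|\le1/r\qquad(S\in\mathcal F). \tag{6}
$$

For $\beta^+,\beta^-\in[0,1]$ and $\delta=|\beta^+-\beta^-|$, we have

$$
\sum_\pm\beta^\pm(1-\beta^\pm)=\beta^+(1-\beta^-)+\beta^-(1-\beta^+)-\delta^2\ \ge\ \delta(1-\delta). \tag{7}
$$

Take $\beta^\pm=\alpha^\pm(S)$. By (5), $Z^\pm(S,\bar S)\ge(1-e^{-s/10})\beta^\pm(1-\beta^\pm)$. Now (6) and (7) give (4) with $\theta=(1-e^{-s/10})(1-1/r)$, which suffices. □

### 4.2 A Hamming metric

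The first metric has separation of order $\log\log n$ at most. To reach $\log n$, we take each region to be a union of random boxes. Large sets will receive nearly equal mass from the two regions. Small sets will have a large boundary inside every box.

The use of small-set expansion in gap constructions is familiar from Khot and Vishnoi [17]. The sampling property of our boxes was suggested by that of random subspaces in Klartag and Regev [18].

We need one published estimate. Let $q\ge4$ and $0<\tau\le1$. Let $\xi$ be uniform in $[q]^D$, and obtain $\xi'$ by resampling each coordinate independently with probability $1-e^{-\tau}$. Uniform resampling on $[q]$ has logarithmic Sobolev constant $\kappa=(1-2/q)/\ln(q-1)$. Consequently, the product semigroup at time $\tau/2$ is a contraction from $L^p$ to $L^2$ for $p=1+e^{-2\kappa\tau}$ [8, Theorems 3.5 and A.1, Lemma 3.2]. For a set $X$ of density $\beta$, this gives

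$$
\Pr[\xi\in X,\ \xi'\in X]\le\beta^{1+\tanh(\kappa\tau)}\le\beta^{1+\tau/(4\ln q)} . \tag{8}
$$

**Proposition 7.** *There is an absolute constant $t_0$ such that, for all integers $t\ge t_0$ and $D\ge4$, the Hamming metric on $[t^{10}]^D$ is $(D/2,\ t^{Dt/200})$-hard.*

*Proof.* Let $\pi$ be the uniform distribution on the labels. By taking complements, assume that $\pi(S)\le1/2$ for all $S\in\mathcal F$.

A *random box* is a map $g:[t^2]^D\to[t^{10}]^D$ of the form $g(\xi)=(g_1(\xi_1),\dots,g_D(\xi_D))$, where all values of all the $g_j$ are independent and uniform. Draw $t^D$ independent boxes for each sign.

Let $Z^\pm$ be the distribution of $(g(\xi),g(\xi'))$. Here $g$ is uniform among the boxes of that sign, and $(\xi,\xi')$ is as in (8) with $q=t^2$ and $\tau=s/D$. Then $\langle d,Z^\pm\rangle\le s$. We show that each of the three remaining requirements fails with probability less than $1/4$, if $t_0$ is large enough.

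(a) *Separation.* For independent boxes $g,g'$, the images of $g_j$ and $g'_j$ meet with probability at most $t^{-6}$, independently over $j$. They meet for at least $D/2$ indices with probability at most $2^Dt^{-3D}$. There are $t^{2D}$ pairs of boxes of opposite signs. Hence $d(A^+,A^-)\ge D/2$, except with probability at most $(2/t)^D$.

(b) *Sets with $\pi(S)\le t^{-D/2}$.* Let $\beta(g)$ be the density of $g^{-1}(S)$. Then $\mathbb E\,\beta(g)^t$ is the probability that $g(\xi^1),\dots,g(\xi^t)\in S$, for independent uniform points $\xi^1,\dots,\xi^t$.

Expose these points and their images in order. At step $i$, let $J$ be the set of coordinates in which $\xi^i$ repeats an earlier value. Given the past, each coordinate belongs to $J$ independently with probability at most $1/t$. So $|J|>D/40$ has probability at most $2^Dt^{-D/40}$.

Given also $\xi^i$, the coordinates of $g(\xi^i)$ outside $J$ are independent and uniform. Therefore $g(\xi^i)\in S$ has probability at most $t^{10|J|}\pi(S)$. Each step thus succeeds with conditional probability at most

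$$
2^Dt^{-D/40}+t^{-D/4}\le t^{-D/50}.
$$

It follows that $\mathbb E\,\beta(g)^t\le t^{-Dt/50}$, and Markov's inequality gives

$$
\Pr\big[\beta(g)>t^{-D/100}\big]\le t^{-Dt/100}.
$$

Take a union bound over the boxes and the small sets of $\mathcal F$. Except with probability $2t^{D-Dt/200}$, all these densities are at most $t^{-D/100}$.

In that event, the right side of (8) is at most $\beta(g)e^{-s/800}$ for each box. Averaging over the boxes yields $Z^\pm(S,\bar S)\ge(1-e^{-s/800})\alpha^\pm(S)$, which implies (4).

(c) *Sets with $t^{-D/2}<\pi(S)\le1/2$.* Each of $\alpha^\pm(S)$ and $Z^\pm(S,\bar S)$ is an average of $t^D$ independent variables in $[0,1]$. The mean of $\alpha^\pm(S)$ is $\pi(S)$.

For a random box, $g(\xi)$ is uniform, and $g(\xi')$ arises from it by resampling each coordinate independently with probability

$$
\rho=(1-e^{-\tau})(1-t^{-2})\ge\frac1{4D}.
$$

This chain has spectral gap $\rho$. Hence the mean of $Z^\pm(S,\bar S)$ is at least $\rho\,\pi(S)\pi(\bar S)\ge\pi(S)/(8D)$.

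By the Chernoff bounds, both signs satisfy

$$
|\alpha^\pm(S)-\pi(S)|\le\frac{\pi(S)}{16D}\le Z^\pm(S,\bar S),
$$

except with probability at most $6\exp(-t^{D/2}/(768D^2))$. These inequalities imply (4) with $\theta=1$. Since $D\ge4$ and $\ln|\mathcal F|\le Dt\ln t/200$, the union bound over $\mathcal F$ is below $1/4$ for $t\ge t_0$, uniformly in $D$.

Some choice of boxes therefore meets (a)–(c). □

### 4.3 The lower bound

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge n\ge3$ and $\lambda=\lambda(n,K)$. There is a metric on $n$ labels for which every pairwise relaxation of size $K$ has loss at least*

*(a) $c\lambda/\ln(2+\lambda)$, if $m\ge2$;*

*(b) $c\lambda$, if $m\ge C\ln(2+\lambda)$.*

*Both bounds are witnessed by instances on which the standard LP is exact.*

*Proof.* An instance with $f=0$ and positive optimum witnesses a loss of at least one. So we may assume that $\lambda$ exceeds a large constant. By Lemma 5, it suffices to find a $(\Delta,K^4)$-hard metric with $\Delta=\Theta(\lambda)$ on at most $n$ labels, and then extend it to $n$ labels.

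Suppose that the first term attains the maximum in $\lambda$. Put

$$
t=\max\{t_0,\lceil16000\ln K/\ln n\rceil\},\qquad D=\lfloor\ln n/(10\ln t)\rfloor .
$$

Then $D=\Theta(\lambda)$ and $\sqrt n\le t^{10D}\le n$. Thus $t^{Dt/200}\ge n^{t/4000}\ge K^4$, and Proposition 7 applies.

Otherwise put $u=n/\ln K$ and $r=\lfloor\frac13\ln\ln u\rfloor=\Theta(\lambda)$. Then $r^2\,81^r\,2^{9^r}=u^{o(1)}$ as $u\to\infty$. Let $h$ be the largest square not exceeding $n2^{-9^r}$, so that $h\ge n2^{-9^r}/4$. For large $u$ we obtain $h/(2r^281^r)\ge5\ln K$, and Proposition 6 applies. □

## 5 Upper bounds from curtain facets

Suppose that $\gamma\ge1$ and

$$
W(\mu,\nu)\le\gamma\langle d,Z\rangle\qquad\text{for all }(\mu,\nu,Z)\in P(\mathcal F). \tag{9}
$$

Since $a,f\ge0$, using $P(\mathcal F)$ for every pair then gives loss at most $\gamma$, for every $m$.

We shall select $\mathcal F$ through random trees or partitions. Each proof uses only one expected value for each pair of labels. By Carathéodory's theorem, we may therefore assume that the distribution has at most $\binom n2+1$ outcomes.

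The first bound is the usual tree estimate for transportation costs; compare Charikar [4].

**Proposition 9.** *Every metric has a family of at most $2n^3$ sets that satisfies (9) with $\gamma=O(\log n)$.*

*Proof.* By [10], there is a random weighted tree $T$ with leaf set $N$ such that $d\le d_T$ and $\mathbb E\,d_T\le O(\log n)\,d$. An edge $e$ of length $w_e$ cuts off a set $S_e$ of leaves, and each tree gives at most $2n$ distinct cuts. Put all these sets in $\mathcal F$. Routing along $T$ and applying (3) gives

$$
W(\mu,\nu)\le\sum_ew_e|\mu(S_e)-\nu(S_e)|\le\langle d_T,Z\rangle .
$$

Now take expectations. □

The next bound combines the partitions of Calinescu, Karloff, and Rabani [2] with a density net as in [3]. The way we use the partition follows Lee and Naor [19].

**Proposition 10.** *For every metric and every integer $2\le b\le n$, there is a family of at most $n^2(2^{n/b}+n2^b)$ sets that satisfies (9) with $\gamma=O(\log b)$.*

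*Proof.* Let $r_k>0$ be the least radius for which the closed ball about $k$ contains at least $b$ labels. Then $|r_k-r_l|\le d_{kl}$.

Scan the labels in order of nondecreasing $r_k$. Keep a label if its ball is disjoint from the balls of the labels already kept. The resulting set $Y$ has $|Y|\le n/b$, and $d(k,Y)\le2r_k$ for all $k$.

Choose $\tau$ uniformly in $[1/8,1/4]$, and independently order $N$ at random. Assign each $k$ to the first center $v$ with $d_{kv}\le\tau r_v$. This partitions $N$ into pieces of fewer than $b$ labels. Any center $v$ that can capture $k$ satisfies

$$
\tfrac45r_k\le r_v\le\tfrac43r_k,\qquad d_{kv}\le r_k/3 .
$$

Let $\rho(k)$ be a fixed point of $Y$ nearest to the center of $k$. Then $\rho$ is constant on each piece, and $d_{k\rho(k)}\le3r_k$.

Fix $k$ and $l$. Fewer than $2b$ centers can capture either of them. Sort these centers by $\min(d_{kv},d_{lv})/r_v$. The $j$-th center captures exactly one of $k,l$ with probability at most $8d_{kl}/r_v$. Given such a $\tau$, it precedes all other capturing centers with probability at most $1/j$. Therefore

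$$
\Pr[k,l\text{ lie in different pieces}]\le\frac{10(1+\ln 2b)\,d_{kl}}{\min(r_k,r_l)} . \tag{10}
$$

For each outcome, put in $\mathcal F$ all subsets of each piece and all sets $\rho^{-1}(Y')$ with $Y'\subseteq Y$. This gives the stated size.

By transportation duality, $W(\mu,\nu)=\varphi^\top(\mu-\nu)$ for some 1-Lipschitz $\varphi$. Write

$$
\varphi=\varphi\circ\rho+\sum_{\text{pieces }B}(\varphi-\varphi\circ\rho)\,\mathbf 1_B .
$$

Each superlevel set of each summand $\psi$ is a member of $\mathcal F$ or the complement of one. Integrating (3) over the levels gives

$$
\psi^\top(\mu-\nu)\le\sum_{k,l}Z_{kl}|\psi_k-\psi_l| .
$$

If $k,l$ share a piece, then $\sum_\psi|\psi_k-\psi_l|\le d_{kl}$. Otherwise this sum is at most

$$
d_{\rho(k)\rho(l)}+d_{k\rho(k)}+d_{l\rho(l)}\le d_{kl}+6(r_k+r_l)\le7d_{kl}+12\min(r_k,r_l).
$$

By (10), its expectation is $O(\log b)\,d_{kl}$. This proves (9). □

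**Theorem 11.** *For all sufficiently large $n$ and all $K\ge n^5$,*

$$
\Gamma(n,K)=O\big(\ln(2+n/\ln K)\big),\qquad\Gamma_2(n,K)=O(\ln n/\ln\ln n).
$$

*Both bounds are attained by adding curtain inequalities to the LP of [21].*

*Proof.* If $\log_2K<4\sqrt n$, the first bound follows from Proposition 9. Otherwise apply Proposition 10 with $b=\max\{2,\lceil2n/\log_2K\rceil\}\le\sqrt n$. The family has at most $2n^3\sqrt K$ sets. In either case, adding the singletons leaves at most $K$ inequalities.

For the second bound we use a consequence of Mendel and Naor [20, Lemma 3.1]. For each $\delta>0$, there is a random partition of $N$ into sets of diameter at most $\delta$ such that

$$
\Pr[k,l\text{ share a part}]\ge n^{-16d_{kl}/\delta}\qquad\text{whenever }d_{kl}\le\delta/8 . \tag{11}
$$

Take such a distribution for each value $\delta=d_{kl}/2$, $k\ne l$. Let $\mathcal F$ consist of all the parts and all singletons. Then $P(\mathcal F)$ has at most $n^5$ inequalities.

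Consider a two-row instance with optimum $\Delta>0$. If $f_{12}=0$, the relaxation is exact, so scale the data to have $f_{12}=1$. Suppose that some point of $P(\mathcal F)$ costs at most $\varepsilon\Delta$, where $\varepsilon=\ln\ln n/(384\ln n)$.

Let $A=\{k\mid a_{1k}<\Delta/3\}$ and $B=\{k\mid a_{2k}<\Delta/3\}$. Then $\mu(\bar A),\nu(\bar B)\le3\varepsilon$, so both sets are nonempty. Also $d(A,B)>\Delta/3$.

Use the partitions for $\delta=d(A,B)/2$. Every part $S$ misses $A$ or $B$, so (2) gives

$$
\sum_SZ(S,S)\le\mu(\bar A)+\nu(\bar B)\le6\varepsilon .
$$

At least half the mass of $Z$ lies on pairs at distance at most $2\varepsilon\Delta\le12\varepsilon\delta$. By (11), the expectation of the left side is at least $\frac12n^{-192\varepsilon}=\frac12(\ln n)^{-1/2}$. This exceeds $6\varepsilon$ for large $n$, a contradiction. □

Theorems 8 and 11 give the following.

**Corollary 12.** *Let $n\to\infty$ and $K=K(n)\ge n^5$.*

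*(a) If $K\le n^{O(1)}$, then $\Gamma(n,K)=\Theta(\log n)$ and $\Gamma_2(n,K)=\Theta(\log n/\log\log n)$.*

*(b) The statements $\Gamma(n,K)=O(1)$, $\Gamma_2(n,K)=O(1)$, and $\ln K=\Omega(n)$ are equivalent.* □

## 6 Branch-and-bound

Fix a relaxation and an instance with optimum $\mathrm{OPT}$. A *$\gamma$-certificate* is a family of convex sets in $x$-space with two properties. The sets cover all integer assignments, and every point of the relaxation whose $x$ lies in one of them costs at least $\mathrm{OPT}/\gamma$.

The leaves of a tree that branches on $x$ and proves this bound by solving the relaxation form such a certificate. Arbitrary linear disjunctions on $x$ are allowed, as are cuts in $x$ that are valid for all assignments at a node. See [7] for lower bounds under general disjunctions for other problems.

We first show that the gap of Section 4.1 survives a perturbation of $x$. Take that metric with $r\ge100$, and put $\varepsilon=1/r$, $s=\lceil10\ln r\rceil$, and $p=15\varepsilon$. Fix $\mathcal F$ and a sign vector $\omega$ satisfying (6). Consider the two-row instance from the proof of Lemma 5 with $\Delta=r$, and let

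$$
\mu^*=(1-p)\alpha^++p\alpha^-,\qquad\nu^*=p\alpha^++(1-p)\alpha^- .
$$

Every assignment of this instance costs at most $4r$.

**Lemma 13.** *Let $\mu,\nu$ be probability vectors with $\|\mu-\mu^*\|_1+\|\nu-\nu^*\|_1\le15\varepsilon^3$. Then some $(\mu,\nu,Z)\in P(\mathcal F)$ costs at most $s+50$.*

*Proof.* Call $v\in V$ *bad* if $\mu<(1-\varepsilon)\mu^*$ or $\nu<(1-\varepsilon)\nu^*$ at one of the labels $T(v,\pm\omega)$. Each bad vertex contributes at least $\varepsilon p/h$ to the sum of the two norms. So the bad vertices have density at most $\varepsilon$.

Start with the set $X$ of bad vertices. As long as the $s$-step walk from some $v\notin X$ ends in $X$ with probability above $1/2$, add $v$ to $X$. If a nonempty $X$ doubled in size, reaching density $\beta\le2\varepsilon$, then $Q(X,X)\ge\beta/4$. But (5) gives $Q(X,X)\le3\varepsilon\beta$. Hence the process stops with density at most $2\varepsilon$.

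Let $U=V\setminus X$. Define $\tilde Z^\pm$ in the same way as $Z^\pm$, but from the restriction of $Q$ to $U\times U$. Let $\tilde\alpha^\pm\le\alpha^\pm$ be their marginals. The two marginals have the same total mass, which is at least $1-4\varepsilon$.

We claim that $\tilde Z^\pm$ and $\tilde\alpha^\pm$ satisfy (4) with $\theta=1-30\varepsilon$. Fix $S\in\mathcal F$, and put $\beta^\pm=\tilde\alpha^\pm(S)$ and $\delta=|\beta^+-\beta^-|$. By (6), $\delta\le5\varepsilon$. After replacing $S$ by $\bar S$ if necessary, we have $\beta^++\beta^-\le1$, and so $\beta^\pm\le2/3$.

Let $\eta^\pm$ be the density of $\{v\in U\mid T(v,\pm\omega)\in S\}$. By the construction of $U$,

$$
\beta^\pm\le\eta^\pm\le\min\{2\beta^\pm,\ \beta^\pm+2\varepsilon\}.
$$

Thus (5) yields $\tilde Z^\pm(S,S)\le(\eta^\pm)^2+\varepsilon\eta^\pm\le(\beta^\pm)^2+8\varepsilon\beta^\pm$. It follows that

$$
\tilde Z^\pm(S,\bar S)\ge(1-24\varepsilon)\beta^\pm(1-\beta^\pm),
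$$

and (7) proves the claim.

Since $1-2p=1-30\varepsilon$, the triple

$$
(1-\varepsilon)\Big((1-p)\tilde\alpha^++p\tilde\alpha^-,\ \ p\tilde\alpha^++(1-p)\tilde\alpha^-,\ \ \tfrac12(\tilde Z^++\tilde Z^-)\Big)
$$

satisfies the homogeneous constraints (1) and (3) for $\mathcal F$. It costs at most $s+2pr=s+30$. Its first two components are bounded by $\mu$ and $\nu$, because $U$ contains no bad vertex.

The remainders of $\mu$ and $\nu$ have equal mass, at most $5\varepsilon$. Add any symmetrized coupling of these remainders. This preserves (1) and (2), and adds at most $5\varepsilon\cdot4r=20$ to the cost. □

**Theorem 14.** *For every $\gamma\ge1$ there is $c>0$ such that, for all sufficiently large $n$, some metric on $n$ labels has the following property. For every even $m$ and every pairwise relaxation of size at most $e^{cn}$, there is an instance on which the standard LP is exact and every $\gamma$-certificate has more than $e^{cm}$ members.*

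*Proof.* Choose $r\ge100$ so large that $s+54<r/\gamma$. Use the metric of Section 4.1, extended to $n$ labels, where $h$ is the largest square not exceeding $n2^{-9^r}$. Put

$$
c=\min\big\{r^{-7},\ 2^{-9^r}/(10r^281^r)\big\}.
$$

Split the rows into $m/2$ disjoint pairs. For each pair, Lemma 2 gives a family of at most $n^2e^{cn}$ sets. For large $n$, the proof of Proposition 6 gives a sign vector satisfying (6) for this family. Give the pair the corresponding two-row instance, and set all other $f_{ij}$ to zero. Then $\mathrm{LP}=\mathrm{OPT}=rm/2$.

Suppose that a $\gamma$-certificate has at most $e^{cm}$ members. Draw the labels of all rows independently, using the vectors $\mu^*$ and $\nu^*$ of each pair. Write $x_i^*$ for the distribution of row $i$. Some member of the certificate contains the random assignment with probability at least $e^{-cm}$. Let $\bar x$ be the mean assignment vector conditioned on this event. By convexity, $\bar x$ lies in that member.

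The conditional distribution has relative entropy at most $cm$ with respect to the product distribution. Superadditivity of relative entropy and Pinsker's inequality give

$$
\sum_i\|\bar x_i-x_i^*\|_1^2\le2cm\le2\varepsilon^7m .
$$

A pair that violates the hypothesis of Lemma 13 contributes more than $100\varepsilon^6$ to this sum. So there are at most $\varepsilon m/2$ such pairs.

Apply Lemma 13 to the chosen pairs that satisfy its hypothesis, and use symmetrized product couplings for all other pairs of rows. This extends $\bar x$ to a point of the relaxation of cost at most

$$
\frac m2(s+50)+\frac{\varepsilon m}2\cdot4r=\frac m2(s+54)<\frac{\mathrm{OPT}}\gamma ,
$$

a contradiction. □

## 7 Conclusion and future work

For pairwise relaxations in the symmetric variables, we determined the order of the worst-case loss at polynomial size. We also showed that bounded loss requires exponential size, and that branching on $x$ can take exponentially many leaves to close the gap. These lower bounds concern inequalities fixed before the linear costs are known. They do not apply to curtain inequalities separated during the solution process, and so they support the branch-and-cut approach suggested in [21].

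The order of $\Gamma(n,K)$ for intermediate $K$ remains open. For $K=2^{\sqrt n}$, our bounds are $\Omega(\log\log n)$ and $O(\log n)$.
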